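\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\lin}{\ell_{\mathrm{lin}}}
\newcommand{\acc}{\ell_{\mathrm{acc}}}

\begin{document}
\title{Sub-Packetization of Linear MSR Codes for Multiple-Node Repair and a Gap Between Optimal Bandwidth and Optimal Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear $(n,k,\ell)$ MDS array codes that repair any $h$ nodes from any $d>k$ helpers at the centralized cut-set bound. Put $s=d-k$ and $r=s+h$, allow arbitrarily large fields, and assume $k\ge\max\{n/2,Cr\}$ for an absolute constant $C$. When $s\ge\ln^2h$, we show that the least sub-packetization is $r^{\Theta((n/h)\ln(r/s))}$, with no assumption on access or on the repair matrices. For optimal-access codes the same formula holds for every $s\ge1$. For general linear codes it fails when $s=o(\ln h)$, because exterior powers give codes with $\ell=r^{O(sn/r)}$. We also show that at every fixed rate above $2/3$, repairing $n-k-1$ nodes from the other $k+1$ needs only polynomial sub-packetization for optimal bandwidth, but $n^{\Theta(\log n)}$ for optimal access.
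\end{abstract}

\section{Introduction}
An $(n,k,\ell)$ MDS array code stores a vector $C_i\in\F_q^\ell$ on each of $n$ nodes, so that any $k$ nodes determine the rest. Minimum storage regenerating (MSR) codes~\cite{Dimakis} are the MDS array codes that rebuild lost nodes with the least possible download. Their main cost is the \emph{sub-packetization} $\ell$. This paper asks how large $\ell$ must be when several nodes are rebuilt together. All codes and repair schemes are $\F_q$-linear.

\subsection{Single-Node Repair}
Suppose that one node is repaired from all the others, and let $r=n-k$. A code has \emph{optimal access} if each helper reads only as many symbols as it sends. At high rate, such codes have least sub-packetization about $r^{n/r}$. The lower bounds are due to Tamo, Wang and Bruck~\cite{TWB} and to Balaji, Vajha and Kumar~\cite{BVK}, and constructions appear in~\cite{SAK,YBaccess}.

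Lower bounds without the access assumption are harder. After work of Goparaju, Tamo and Calderbank~\cite{GTC}, Alrabiah and Guruswami~\cite{AG} proved $\ell\ge\exp(\Omega(k/r))$. Giving up optimal access can reduce $\ell$, as recent multilinear constructions show~\cite{WangSym}. The known savings are within a constant factor in $\ln\ell$.

\subsection{Multiple-Node Repair}
In the centralized model, one repair center rebuilds $h$ nodes from $d$ helpers. Throughout the paper, $h\ge1$, $k<d\le n-h$, and
\[
s=d-k,\qquad r=d-k+h .
\]
Thus $r=n-k$ when every surviving node helps. The cut-set bound~\cite{Cadambe} is $h\ell/r$ symbols per helper.

\begin{definition}
An $(n,k,\ell)$ MDS array code is an \emph{$(h,d)$ centralized MSR code} if the following holds for all disjoint $F,\cR\subseteq[n]$ with $|F|=h$ and $|\cR|=d$. There are $(h\ell/r)\times\ell$ \emph{repair matrices} $S^{\cR}_{j\to F}$ such that $(C_i)_{i\in F}$ is a linear function of $(S^{\cR}_{j\to F}C_j)_{j\in\cR}$. The code has \emph{optimal access} if each repair matrix has only $h\ell/r$ nonzero columns. It has \emph{constant repair matrices} if they depend only on $F$.
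\end{definition}

Ye and Barg~\cite{YBhigh} constructed such codes with $\ell=\mathrm{lcm}(s+1,\dots,s+h)^n$. Later high-rate constructions reach $(r/h)^n$ when $h\mid s$ (see~\cite[Table~1]{ZhangC}) and $r(s+1)^{\lceil n/2\rceil}$ in general~\cite{ZLH}. All these values are at least $2^{n/2}$.

The closest earlier work is that of Wang, Zhang and Hu~\cite{WZH}, who gave the first lower bounds for $h\ge2$. They treat optimal-access codes whose repair matrices do not depend on the helper set. At high rate they obtain $\ln\ell=\Omega(\frac nr\ln\frac rh)$, and they show that overlapping failure sets improve the constant. This leaves open the true order of growth and the case of codes without optimal access. Their bounds also weaken as $h$ grows, and are only a constant when $h$ is proportional to $n$.

\subsection{Main Results}
Set
\[
L=\ln\frac rs,\qquad \Gamma=\frac{L\ln r}{h},\qquad\text{and note that}\quad \frac hr\le L\le\frac hs .
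\]
Below, $c$ and $C$ are positive absolute constants. The lower bounds hold over every field.

\begin{theorem}\label{thm:lin}
Every $(h,d)$ centralized MSR code with $k\ge Cr$ satisfies
\[
\ln\ell\ge ck\min\{\Gamma,\ s/r\}.
\]
If also $s\ge\ln^2h$, then $\ln\ell\ge ck\Gamma$.
\end{theorem}

\begin{theorem}\label{thm:acc}
Every optimal-access $(h,d)$ centralized MSR code with $k\ge Cr$ satisfies $\ln\ell\ge ck\Gamma$.
\end{theorem}

\begin{theorem}\label{thm:grid}
For all $n,k,h,d$ and every prime power $q\ge4^n$, there is an optimal-access $(h,d)$ centralized MSR code over $\F_q$ with constant repair matrices and
\[
\ln\ell\le192\,n\Gamma+48\ln r .
\]
\end{theorem}

\begin{theorem}\label{thm:ext}
For all $n,k,h,d$ and every sufficiently large finite field, there is an $(h,d)$ centralized MSR code with constant repair matrices and
\[
\ell=\nu\binom{r\nu}{s\nu}\le\nu\Big(\frac{er}{s}\Big)^{s\nu},\qquad \nu=\lceil n/r\rceil .
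\]
\end{theorem}

Let $\lin$ be the least sub-packetization of an $(h,d)$ centralized MSR code over any finite field. Let $\acc$ be the same minimum for optimal-access codes.

\begin{corollary}\label{cor:main}
Suppose that $k\ge\max\{n/2,Cr\}$. Then, with absolute implied constants,
\begin{enumerate}
\item $\ln\lin=\Theta(n\Gamma)$ if $s\ge\ln^2h$;
\item $\ln\acc=\Theta(n\Gamma)$ for every $s\ge1$;
\item $\ln\lin=o(\ln\acc)$ if $h\to\infty$ and $s=o(\ln h)$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:rate}
Let $k/n$ tend to a limit in $(2/3,1)$, let $d=n-h$, and suppose that $1\le s\le\sqrt n$. Then $\acc=n^{\Theta(\ln n)}$. If $s\ge\ln^2n$, then also $\lin=n^{\Theta(\ln n)}$. If $s$ is bounded, then $\lin=n^{O(1)}$.
\end{corollary}

\begin{remark}
\begin{enumerate}
\item At a fixed rate, single-node repair from all survivors needs only polynomial $\ell$. By Corollary~\ref{cor:rate}, multiple-node repair can force superpolynomial $\ell$ on every linear code. The corollary also gives a superpolynomial gap between bandwidth and access, the two criteria compared in~\cite{TWB}.
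\item For $d=k+1$, the bounds of~\cite{WZH} give $\ln\acc=\Omega(n/h^2)$. The true order in the range of Corollary~\ref{cor:main} is $n\ln^2(h+1)/h$.
\item Cooperative MSR codes are also centralized MSR codes~\cite{YBcoop}. Hence Theorem~\ref{thm:lin} applies to them, which addresses the lower-bound half of a question in~\cite{ZXL}.
\end{enumerate}
\end{remark}

\subsection{Outline of This Paper}
Section~\ref{sec:setting} translates repair into statements about invariant subspaces. Section~\ref{sec:key} proves the main counting lemma, and Section~\ref{sec:lower} deduces Theorems~\ref{thm:lin} and~\ref{thm:acc}. Section~\ref{sec:grid} proves Theorem~\ref{thm:grid}. Section~\ref{sec:ext} proves Theorem~\ref{thm:ext} and the corollaries. Section~\ref{sec:end} describes what remains open.

\section{Linear Algebraic Settings for Centralized Repair}\label{sec:setting}
Fix an $(h,d)$ centralized MSR code and write $V=\F_q^\ell$. Keep the systematic nodes $1,\dots,k$ and $r$ parity nodes, and discard the others. Parity node $u\in[r]$ stores $\sum_jA_{u,j}C_j$, and each $A_{u,j}$ is invertible by the MDS property.

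In Sections~\ref{sec:setting}--\ref{sec:lower}, $F$ denotes an $h$-subset of $[k-1]$, repaired from the other $d$ nodes that we kept. Let $K_F\subseteq V$ be the kernel of the repair matrix of node $k$. Put
\[
\Phi_{u,i}=A_{u,k}^{-1}A_{u,i}A_{1,i}^{-1}A_{1,k},\qquad u\in[r],\ i\in[k-1].
\]
These maps act by composition on $V$, on every space $\Hom(Y,V)$, and on $V^*$. A subspace is \emph{$i$-invariant} if it is invariant under $\Phi_{1,i},\dots,\Phi_{r,i}$. The first lemma restates~\cite[Lemma~1]{WZH} in terms of kernels.

\begin{lemma}\label{lem:normal}
We have $\dim K_F=s\ell/r$, and $K_F$ is $j$-invariant for all $j\notin F$. Moreover, if $\sum_{i\in F}\Phi_{u,i}v_i\in K_F$ for all $u\in[r]$, then $v_i=0$ for all $i\in F$.
\end{lemma}
\begin{proof}
Let $Y_j$ and $Y'_u$ be the kernels of the repair matrices of systematic helper $j$ and parity node $u$. Each has codimension at most $h\ell/r$. Consider the map
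\[
\Psi:V^F\to\prod_{u\in[r]}V/Y'_u,\qquad (v_i)\mapsto\Big(\sum_{i\in F}A_{u,i}v_i\Big)_u .
\]
A vector in its kernel gives a codeword whose downloads all vanish, so $\Psi$ is injective. Counting dimensions, $\Psi$ is bijective and $\dim Y'_u=s\ell/r$.

Given $v\in Y_j$, choose $(v_i)$ with $\Psi((v_i))=-(A_{u,j}v)_u$. Consider the codeword with $C_j=v$, with $C_i=v_i$ for $i\in F$, and with all other systematic nodes zero. Its downloads vanish, so all $v_i=0$ and $A_{u,j}v\in Y'_u$. By dimension, $A_{u,j}Y_j=Y'_u$. Since $K_F=Y_k$, the three claims follow.
\end{proof}

For a subspace $T\subseteq\Hom(Y,V)$, define
\[
\partial_iT=\{a\in T:\Phi_{u,i}a\in T\text{ for all }u\},\qquad \lambda_i(T)=\dim T-\dim\partial_iT .
\]
Thus $\lambda_i(T)$ measures how far $T$ is from being $i$-invariant. Taking $\dim Y=1$ covers subspaces of $V$.

\begin{lemma}\label{lem:basic}
For every subspace $T\subseteq\Hom(Y,V)$,
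\[
r\dim\big(T\cap\Hom(Y,K_F)\big)\le s\dim T+\sum_{i\in F}\lambda_i(T).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:normal}, the rule $(a_i)\mapsto(\sum_{i\in F}\Phi_{u,i}a_i)_u$ defines an injection from $\prod_{i\in F}\partial_iT$ into $\big(T/(T\cap\Hom(Y,K_F))\big)^r$. Compare dimensions.
\end{proof}

For $G\subseteq[k-1]$, let $O(G)\subseteq V^*$ consist of the functionals that vanish on $K_F$ for all $F\subseteq G$. This is an intersection of repair subspaces, and it is $j$-invariant for $j\notin G$. Intersections along sliding windows are estimated in~\cite{WZH}. The next lemma uses all $h$-subsets of $G$.

\begin{lemma}\label{lem:overlap}
Let $|G|\ge h-1$, and let $X\subseteq V^*$ be $i$-invariant for all $i\in G$. Then
\[
\dim(X\cap O(G))\le(h/r)^{|G|-h+1}\dim X .
\]
\end{lemma}
\begin{proof}
We use induction on $|G|$. The case $|G|=h-1$ is trivial. Put $Q(G)=X^\perp+\sum_{F\subseteq G}K_F$, whose codimension in $V$ is $x(G)=\dim(X\cap O(G))$.

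Choose $F\subseteq G$. For $i\in F$, the space $Q(G\setminus\{i\})$ is an $i$-invariant subspace of $Q(G)$. Hence $\lambda_i(Q(G))\le x(G\setminus\{i\})-x(G)$. As $K_F\subseteq Q(G)$, Lemma~\ref{lem:basic} gives
\[
s\ell\le s(\ell-x(G))+\sum_{i\in F}\big(x(G\setminus\{i\})-x(G)\big).
\]
This says that $r\,x(G)\le\sum_{i\in F}x(G\setminus\{i\})$, which completes the induction.
\end{proof}

\section{A Lower Bound from Random Restrictions}\label{sec:key}
Without optimal access, the repair subspaces need not share a basis on which to count. Following~\cite{AG}, we work with the linear maps that preserve them. We then shrink a space of such maps by a random process.

\begin{definition}
A \emph{test system} consists of a set $\cN\subseteq[k-1]$ of size $m$, an integer $1\le g<m$, a real number $\tau\ge0$, a nonzero subspace $U\subseteq V$, and a family $\cF_G$ of failure sets for each $g$-subset $G\subseteq\cN$. Every $F\in\cF_G$ must satisfy $F\cap\cN\subseteq G$ and $|F\setminus G|\le\tau$.
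\end{definition}

Given a test system, let $G$ be a uniform $g$-subset of $\cN$ and $i$ a uniform element of $\cN$. Define
\begin{align*}
P_G&=\{a\in\Hom(U,V):a(U\cap K_F)\subseteq K_F\text{ for all }F\in\cF_G\},\\
Z_G&=\{a\in\Hom(U,V):a(U\cap K_F)=0\text{ for all }F\in\cF_G\},
\end{align*}
and
\[
\eta=\max_{0\ne T\subseteq\Hom(U,V)}\frac{\E_G\dim(T\cap Z_G)}{\dim T},\qquad
\kappa_0=\eta+(1-\eta)\frac{s+\tau}{r}.
\]
The space $P_G$ contains the inclusion $U\to V$, and it is $j$-invariant for $j\in\cN\setminus G$. The next lemma says that a nearly invariant subspace meets $P_G$ in a small part only.

\begin{lemma}\label{lem:contract}
If $\kappa_0<1$, then every subspace $T\subseteq\Hom(U,V)$ satisfies
\[
\E_G\dim(T\cap P_G)\le\kappa_0\dim T+\frac gr\,\E_i\lambda_i(T).
\]
\end{lemma}
\begin{proof}
Fix $G$ and list $\cF_G$ as $F_1,F_2,\dots$. For a subspace $X\subseteq\Hom(U,V)$, take the maps in $X$ that vanish on $U\cap K_{F_1},\dots,U\cap K_{F_{b-1}}$, and let $X_b$ be the space of their restrictions to $U\cap K_{F_b}$. Then
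\begin{equation}\label{eq:graded}
\dim X=\dim(X\cap Z_G)+\sum_b\dim X_b .
\end{equation}
The maps in $(T\cap P_G)_b$ lie in $T_b$ and take values in $K_{F_b}$. Also $(\partial_iT)_b\subseteq\partial_i(T_b)$. Apply Lemma~\ref{lem:basic} to $T_b$, using $\lambda_i(T_b)\le\dim T_b$ for $i\in F_b\setminus G$. This gives
\[
r\dim(T\cap P_G)_b\le(s+\tau)\dim T_b+\sum_{i\in G}\big(\dim T_b-\dim(\partial_iT)_b\big).
\]
By \eqref{eq:graded}, $\sum_b(\dim T_b-\dim(\partial_iT)_b)\le\lambda_i(T)$. Writing $z=\dim(T\cap Z_G)$ and summing over $b$, we obtain
\[
\dim(T\cap P_G)\le z+\frac{s+\tau}r(\dim T-z)+\frac1r\sum_{i\in G}\lambda_i(T).
\]
Since $\kappa_0<1$ forces $s+\tau<r$, the right side increases with $z$. Now average over $G$.
\end{proof}

\begin{lemma}\label{lem:key}
Consider a test system with $m\ge8r^{1/4}$, and let $\max\{\kappa_0,r^{-1/4}\}\le\kappa<1$. If $N\ge0$ is an integer with $(1-g/m)^N\ge r^{-1/4}$, then
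\[
3\ell^2\ge\kappa^{-N/2}.
\]
\end{lemma}
\begin{proof}
Put $\theta=\sqrt\kappa$, $\gamma=(\theta-\kappa)r/g$ and $t=\lceil mr^{-1/4}/2\rceil$. For $I\subseteq\cN$, let
\[
W_I=\bigcap_{G\cap I=\emptyset}P_G\subseteq\Hom(U,V).
\]
The space $W_I$ is nonzero, increases with $I$, and is $i$-invariant for all $i\in I$.

For each subspace $T\subseteq\Hom(U,V)$, fix a subspace $T^\circ$ that maximizes
\[
\E_G\dim(X\cap P_G)-\theta\dim X
\]
over $X\subseteq T$. This is the choice used in Harder--Narasimhan filtrations. We establish two properties of $T^\circ$ and then iterate them.

\emph{Step 1: $\partial_i$ shrinks $T^\circ$.} Comparison with $X=0$ gives $\E_G\dim(T^\circ\cap P_G)\ge\theta\dim T^\circ$. By Lemma~\ref{lem:contract}, $\E_i\lambda_i(T^\circ)\ge\gamma\dim T^\circ$. Hence
\begin{equation}\label{eq:shrink}
\E_i\dim\partial_iT^\circ\le e^{-\gamma}\dim T .
\end{equation}

\emph{Step 2: passing to $T^\circ$ rarely removes part of $W_I$.} Let $I$ be a random set of at most $t$ nodes whose distribution is invariant under permutations of $\cN$. We claim that
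\begin{equation}\label{eq:keep}
\Pr[T\cap W_I\not\subseteq T^\circ]\le2\theta^N\dim(T/T^\circ).
\end{equation}
The argument resembles random sampling in matroids~\cite{Karger}. Draw independent copies $G_1,\dots,G_N$ of $G$. Set $X_0=T$ and $X_b=(X_{b-1}\cap P_{G_b})+T^\circ$. For $T^\circ\subseteq X\subseteq T$, maximality gives
\[
\E_G\big[\dim(X\cap P_G)-\dim(T^\circ\cap P_G)\big]\le\theta\dim(X/T^\circ).
\]
Therefore $\E\dim(X_N/T^\circ)\le\theta^N\dim(T/T^\circ)$. Let $D=\cN\setminus\bigcup_bG_b$. Since $T\cap W_D\subseteq X_N$, Markov's inequality gives
\[
\Pr[T\cap W_D\not\subseteq T^\circ]\le\theta^N\dim(T/T^\circ).
\]
We have $\E|D|\ge mr^{-1/4}\ge8$. The events $i\in D$ are pairwise negatively correlated, so $\mathrm{Var}\,|D|\le\E|D|$. Chebyshev's inequality then gives $\Pr[|D|\ge t]\ge1/2$. Given their sizes, $D$ and $I$ are uniform subsets of $\cN$, and the event in \eqref{eq:keep} is increasing in $I$. This proves \eqref{eq:keep}.

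\emph{Step 3: iteration.} Draw independent uniform nodes $i_1,\dots,i_t\in\cN$, and put
\[
T_0=\Hom(U,V),\qquad T_{b+1}=\partial_{i_{b+1}}T_b^\circ,\qquad I_b=\{i_{b+1},\dots,i_t\}.
\]
The space $T_b$ is independent of $I_b$, and $\sum_b\dim(T_b/T_b^\circ)\le\ell^2$. By \eqref{eq:keep}, with probability at least $1-2\theta^N\ell^2$ we have $T_b\cap W_{I_b}\subseteq T_b^\circ$ for all $b<t$.

On this event $W_{I_b}\subseteq T_b$ for all $b\le t$, by induction. Indeed, if $W_{I_b}\subseteq T_b$, then $W_{I_b}$ is an $i_{b+1}$-invariant subspace of $T_b^\circ$, so $W_{I_{b+1}}\subseteq W_{I_b}\subseteq T_{b+1}$. In particular $T_t\ne0$. Together with \eqref{eq:shrink}, this yields
\[
1-2\theta^N\ell^2\le\E\dim T_t\le e^{-\gamma t}\ell^2 .
\]
Finally, $\theta-\kappa=\kappa(1/\theta-1)\ge r^{-1/4}\ln(1/\theta)$ and $N\le m\ln r/(4g)$. Hence
\[
\gamma t\ge\frac{m\sqrt r}{2g}\ln\frac1\theta\ge N\ln\frac1\theta ,
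\]
and so $1\le3\theta^N\ell^2$.
\end{proof}

\section{Lower Bounds with Arbitrary Repair Matrices}\label{sec:lower}
It remains to find test systems with small $\eta$.

\subsection{General Linear Codes}
Here we show that a large value of $\eta$ would itself force $\ell$ to be large.

\begin{lemma}\label{lem:etalin}
Take $\cN=[k-1]$, $g=16h<m$, $\tau=0$ and $U=V$, and let $\cF_G$ consist of all $F\subseteq G$. If $\ell\le(r/h)^{m/16}$, then $\eta\le2^{-\min\{h,s\}}$.
\end{lemma}
\begin{proof}
Let $\eta'$ be the maximum of $\E_G\dim(B\cap O(G))/\dim B$ over nonzero subspaces $B\subseteq V^*$. A matrix lies in $Z_G$ exactly when all its rows lie in $O(G)$. For $T\subseteq\Hom(V,V)$, let $T^{(b)}$ be the space of $b$th rows of those matrices in $T$ whose earlier rows vanish. Then
\[
\dim T=\sum_b\dim T^{(b)},\qquad \dim(T\cap Z_G)\le\sum_b\dim(T^{(b)}\cap O(G)).
\]
Hence $\eta\le\eta'$.

Fix $B$ attaining $\eta'$. For $J\subseteq\cN$, let $B_J$ be the smallest subspace that contains $B$ and is $j$-invariant for all $j\in J$. We claim that
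\begin{equation}\label{eq:closure}
\E_G\dim\big(B_J\cap O(G\setminus J)\big)\ge\eta'\dim B_J .
\end{equation}
Write $B_J=B\omega_1+B\omega_2+\cdots$, where each $\omega_b$ is a product of maps $\Phi_{u,j}$ with $j\in J$. Let $X_b$ be the $b$th partial sum, with $X_0=0$. Let $B^{(b)}$ be the kernel of the surjection $B\to X_b/X_{b-1}$ given by $\omega_b$.

The space $O(G\setminus J)$ contains $O(G)$ and is invariant under $\omega_b$, so it contains $(B\cap O(G))\omega_b$. The image of this last space in $X_b/X_{b-1}$ has dimension
\[
\dim(B\cap O(G))-\dim(B^{(b)}\cap O(G)).
\]
By the choice of $B$, this has expectation at least $\eta'\dim(B/B^{(b)})$. Summing over $b$ proves \eqref{eq:closure}.

Suppose that $\eta'>e^{-2h}+(h/r)^{3h}$, and let $|J|\le m/4$. Hoeffding's bound for sampling without replacement~\cite{Hoeffding} gives $\Pr[|G\cap J|>g/2]\le e^{-g/8}=e^{-2h}$. By \eqref{eq:closure}, some $G$ satisfies both $|G\setminus J|\ge8h$ and
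\[
\dim\big(B_J\cap O(G\setminus J)\big)>(h/r)^{3h}\dim B_J .
\]
By Lemma~\ref{lem:overlap} with $X=B_{J\cup G}$, the left side is at most $(h/r)^{7h}\dim B_{J\cup G}$. Thus $\dim B_{J\cup G}>(r/h)^{4h}\dim B_J$. Starting from $J=\emptyset$, we can take more than $m/(64h)$ such steps. This gives $\ell>(r/h)^{m/16}$, a contradiction.

Put $u=\min\{h,s\}$. Since $(1+s/h)^h\ge2^u$, we conclude that $\eta'\le4^{-u}+8^{-u}\le2^{-u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Use the test system of Lemma~\ref{lem:etalin}. If $\ell>(r/h)^{m/16}$, then $\ln\ell\ge ms/(16r)$ and the first claim holds.

Otherwise put $\omega=\min\{L,s\}$ and $x=e^{-\omega/2}$. Then $h/r\le\omega\le\min\{h,s,\ln r\}$. We have $s/r\le x^2$, and Lemma~\ref{lem:etalin} gives $\eta\le\min\{1/2,x\}$. It follows that
\[
\kappa_0\le\min\Big\{\frac{1+x^2}2,\ x+(1-x)x^2\Big\}\le\sqrt x .
\]
For the last step, use convexity on the first term when $x\ge1/2$, and bound the second term by $5x/4$ when $x\le1/2$.

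For large $C$ we have $g\le m/2$, so $1-g/m\ge e^{-2g/m}$. Lemma~\ref{lem:key} applies with $\kappa=e^{-\omega/4}$ and $N=\lfloor m\ln r/(8g)\rfloor$. It gives
\[
\ln(3\ell^2)\ge\frac{\omega N}8\ge\frac{c'k\,\omega\ln r}{h},
\]
where $c'>0$ is absolute and does not depend on $C$. The right side is at least $c'C\ln2$, so the term $\ln3$ is absorbed when $C$ is large. As $\omega\ln r/h\ge\min\{\Gamma,(s/r)\ln2\}$, the first claim follows.

For the second claim it suffices to check that $s\ge\ln^2h$ implies $\Gamma\le8s/r$. If $h\le s$, then $\Gamma\le\ln(2s)/s\le1\le2s/r$. If $h>s$, then $L\le\ln r\le2\ln h$, and $\Gamma\le4s/h\le8s/r$.
\end{proof}

\subsection{Optimal-Access Codes}
With optimal access, $U$ can be a single coordinate. This handles small $s$.

\begin{lemma}\label{lem:etaacc}
There is an absolute constant $r_0$ with the following property. If the code has optimal access, $r\ge r_0$, $s\le r^{2/3}$ and $k-1>2h$, then it has a test system with $m=k-1-h$, $g=h$ and $\kappa_0\le r^{-1/4}$.
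\end{lemma}
\begin{proof}
Each $K_F$ is spanned by $s\ell/r$ standard basis vectors. Hence there is a basis vector $v$ such that $\cK=\{F:v\in K_F\}$ contains at least a fraction $1/r$ of all $F$.

Put $\tau=r^{2/3}$, and let $(R,G)$ be a uniform pair of disjoint $h$-subsets of $[k-1]$. Call the pair \emph{bad} if no $F\in\cK$ satisfies $F\subseteq G\cup R$ and $|F\setminus G|\le\tau$. We claim that
\begin{equation}\label{eq:bad}
\Pr[R\in\cK\text{ and }(R,G)\text{ is bad}]\le e^{-\tau^2/(2h)} .
\end{equation}
To generate $(R,G)$, first choose $h$ disjoint pairs of nodes. Then let a uniform $x\in\{0,1\}^h$ select one node from each pair. The selected nodes form $G=G(x)$, and the others form $R=G(\bar x)$.

Condition on the pairs, and let $f(x)$ be the Hamming distance from $x$ to $\{y:G(y)\in\cK\}$. We may assume that this set is nonempty. The event in \eqref{eq:bad} implies both $f(\bar x)=0$ and $f(x)>\tau$. If $\E f\ge\tau/2$, the first is a deviation of at least $\tau/2$ from the mean. Otherwise the second is. By the bounded differences inequality~\cite{McD}, a one-sided deviation of $\tau/2$ has probability at most $e^{-\tau^2/(2h)}$. This proves \eqref{eq:bad}.

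Consequently, for some fixed $R\in\cK$, the pair $(R,G)$ is bad with probability at most $r\exp(-r^{1/3}/2)$. Take $\cN=[k-1]\setminus R$, $U=\langle v\rangle$ and
\[
\cF_G=\{F\subseteq G\cup R:|F\setminus G|\le\tau\}.
\]
Then $Z_G=0$ unless $(R,G)$ is bad. So $\kappa_0\le r\exp(-r^{1/3}/2)+2r^{-1/3}$, which is at most $r^{-1/4}$ for large $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
If $s\ge\ln^2h$, or if $r$ is below an absolute constant, the claim follows from Theorem~\ref{thm:lin} after decreasing $c$. Otherwise Lemma~\ref{lem:etaacc} applies. Use Lemma~\ref{lem:key} with $\kappa=r^{-1/4}$ and $N=\lfloor m\ln r/(8h)\rfloor$. For large $C$ this gives $\ln\ell=\Omega(k\ln^2r/h)$, which suffices since $L\le\ln r$.
\end{proof}

\section{An Upper Bound with Optimal Access and Constant Repair Matrices}\label{sec:grid}
As in the single-node codes of~\cite{SAK,YBaccess}, symbols are indexed by a grid with one coordinate for each group of nodes. The work lies in choosing, for every failure set, a set of symbols that suffices for repair and has density exactly $h/r$.

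\subsection{The Code}
Put $\xi=(s/r)^{1/h}$ and $p=1-\xi$. Then $1/r\le p\le\min\{1/2,L/h\}$. Let
\[
w=\lfloor1/(2p)\rfloor,\qquad M=wr^{23},\qquad X=[0,1)\cap M^{-2}\mathbb Z,\qquad \Omega=X^{\lceil n/w\rceil}.
\]
We take $\ell=|\Omega|$. Since $w\le r/2$ and $1/w\le4L/h$, we have $\ln\ell\le48(4nL/h+1)\ln r$, as Theorem~\ref{thm:grid} requires.

Split $[n]$ into $\lceil n/w\rceil$ groups of size at most $w$, and let $g(i)$ be the group of node $i$. Give the nodes of each group distinct offsets $o_i\in\{0,1/w,\dots,(w-1)/w\}$. Node $i$ \emph{owns} the interval $[o_i,o_i+1/w)$ in coordinate $g(i)$.

For $x\in\Omega$, let $N_i(x)$ be the whole line through $x$ in direction $g(i)$ if $i$ owns $x_{g(i)}$. Otherwise let $N_i(x)=\{x\}$. Write $N_i(T)=\bigcup_{x\in T}N_i(x)$, and let $\mu$ be the uniform probability measure on $\Omega$. The code is defined by the parity checks
\begin{equation}\label{eq:checks}
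\sum_{i=1}^n\ \sum_{y\in N_i(x)}z_{u,x,i,y}\,C_i(y)=0,\qquad u\in[n-k],\ x\in\Omega .
\end{equation}

\begin{lemma}\label{lem:hall}
Suppose that for every $h$-subset $F\subseteq[n]$ there is a set $S_F\subseteq\Omega$ such that
\begin{enumerate}
\item $\mu(S_F)=h/r$;
\item $N_j(S_F)=S_F$ for all $j\notin F$;
\item $\sum_{i\in F}\mu(N_i(T))\ge r\mu(T)$ for all $T\subseteq S_F$.
\end{enumerate}
If $q\ge4^n$, then some choice of coefficients in \eqref{eq:checks} gives an $(h,d)$ centralized MSR code in which every helper sends its symbols indexed by $S_F$.
\end{lemma}
\begin{proof}
Regard the coefficients as distinct indeterminates. A square submatrix of the parity-check matrix has nonzero determinant whenever its support contains a perfect matching. For any nodes $i_1,\dots,i_{n-k}$, match row $(u,x)$ with column $(i_u,x)$. Thus the determinants needed for the MDS property are nonzero.

Now fix $F$ and $\cR$, and take the rows with $x\in S_F$. By 2), the unknowns in these rows are the symbols of the failed nodes and the symbols indexed by $S_F$ in the other $n-d-h$ non-helpers. By 1), the system is square. By 3) and Hall's theorem, the rows with $u\le r$ can be matched with the symbols of the failed nodes. The other rows are matched with the remaining non-helpers as before.

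We have fewer than $4^n$ nonzero determinants, each of degree at most one in each variable. Their product is therefore nonzero at some point over $\F_q$.
\end{proof}

\subsection{Choosing the Accessed Symbols}
Fix $F$, and number the groups that it meets $1,\dots,m$. Choose a failed node $i_g$ in each of these groups. The set $S_F$ will depend only on the first $m$ coordinates. Condition 2) is then automatic for nodes in other groups, and 1) and 3) can be checked on each fiber. So we assume $\Omega=X^m$.

If $i\in F$ lies in a group with $f$ failed nodes, put $p_i^*=(1-\xi^f)/f$. This expression decreases in $f$, so $1/r\le p_i^*\le1/(2w)$. Let $\delta=r^{-20}$. Call a vector $(p_i)_{i\in F}$ of multiples of $M^{-2}$ \emph{admissible} if $\sum_i|p_i-p_i^*|\le\delta$. In that case $1/(2r)\le p_i\le1/w$, and we put
\[
S_i=\{x:x_{g(i)}\in[o_i,o_i+p_i)\},\qquad D_A=\Omega\setminus\bigcup_{i\in A}S_i\quad(A\subseteq F),\qquad S=\bigcup_{i\in F}S_i,\qquad\sigma=\mu(S).
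\]
We have $\mu(D_A)=\prod_g\big(1-\sum_{i\in A,\,g(i)=g}p_i\big)$. At $(p_i^*)$ this product is at least $\xi^{|A|}$ by convexity, with equality for $A=F$. Therefore
\begin{equation}\label{eq:near}
\mu(D_A)\ge\xi^{|A|}-\delta,\qquad|\sigma-h/r|\le\delta .
\end{equation}

\begin{lemma}\label{lem:expand}
Let $\varepsilon=1/(80r^7)$. For every admissible vector and every $T\subseteq S$,
\[
\sum_{i\in F}\mu(N_i(T))\ge\frac h\sigma\,\mu(T)+\varepsilon\,\mu(T)\,\mu(S\setminus T).
\]
\end{lemma}
\begin{proof}
Write $n_i=\mu(N_i(T))$, $\psi(A)=1/\mu(D_A)-1$ and $\bar u=\psi(F)/h=\sigma/(h(1-\sigma))$. By \eqref{eq:near},
\[
\psi(A)\le\xi^{-|A|}-1+2r^2\delta,\qquad|\psi(F)-h/s|\le2r^2\delta .
\]
In particular $\psi(F)\le r$ and $\bar u\le2$. The function $a\mapsto\xi^{-a}-1$ agrees with $a/s$ at $0$ and $h$, and its second derivative on $[0,h]$ is at least $(L/h)^2\ge r^{-2}$. Hence
\begin{equation}\label{eq:slack}
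\bar u|A|-\psi(A)\ge\frac1{2r^2}-4r^2\delta\ge\frac1{4r^2}\qquad(\emptyset\ne A\subsetneq F).
\end{equation}
For $y\in\Omega$, let $y^{(i)}$ be obtained by replacing $y_{g(i)}$ with a uniform element of $X\cap[o_i,o_i+p_i)$.

\emph{Step 1: a flow for each ordering.} Fix an ordering $\pi$ of $F$. For a node $i$ with set of predecessors $A$, put
\[
u_i=\psi(A\cup\{i\})-\psi(A)=\frac{\mu(S_i\cap D_A)}{\mu(D_A)\,\mu(D_{A\cup\{i\}})}\ge p_i\ge\frac1{2r}.
\]
Give each pair $(i,y)$ the mass $u_i/|\Omega|$. If $y\in D_A$, spread this mass according to the distribution of $y^{(i)}$. Otherwise leave it at $y$.

The sets $S_i\cap D_A$ partition $S$. In units of $1/|\Omega|$, a point of $S_i\cap D_A$ receives $1/\mu(D_{A\cup\{i\}})$ from node $i$, receives $u_j$ from each later node $j$, and receives nothing else. The total telescopes to $1/(1-\sigma)$. Points of $T$ receive mass only from pairs $(i,y)$ with $y\in N_i(T)$. So the mass that these pairs send outside $T$ is
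\[
\Delta_\pi=\sum_iu_in_i-\frac{\mu(T)}{1-\sigma}\ge0 .
\]
Let $\Delta^*=\max_\pi\Delta_\pi$.

\emph{Step 2: a lower bound on $\Delta^*$.} Let $y$ be uniform. An ordering that starts with $i$ shows that
\[
\Pr[y\in N_i(T),\ y^{(i)}\notin T]\le2r\Delta^*.
\]
An ordering that starts with $j\ne i$ shows that $\mu(S_j\cap N_i(T)\setminus T)\le2r\Delta^*$. For $j=i$ this follows from the displayed bound, because every point of $N_i(T)\setminus T$ lies on a line in direction $g(i)$ contained in $N_i(T)$. Adding these $h+1\le r$ bounds gives
\begin{equation}\label{eq:resample}
\Pr\big[y\in S,\ 1_T(y)\ne1_T(y^{(i)})\big]\le2r^2\Delta^* .
\end{equation}

Take independent uniform $y,y'\in\Omega$ and a uniform $z\in X\cap[o_{i_1},o_{i_1}+p_{i_1})$. Put
\[
v_g=(z,y'_2,\dots,y'_g,y_{g+1},\dots,y_m),\qquad1\le g\le m .
\]
Each $v_g$ is uniform on $S_{i_1}$, which has measure at least $1/(2r)$. The points $v_{g-1}$ and $v_g$ coincide after a common replacement of coordinate $g$. By \eqref{eq:resample} with $i=i_g$,
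\[
\Pr[1_T(v_{g-1})\ne1_T(v_g)]\le4r\cdot2r^2\Delta^*.
\]
Also $v_1=y^{(i_1)}$ and $v_m=y'^{(i_1)}$. If $y\in T$ and $y'\in S\setminus T$, then $1_T$ changes somewhere along $y,v_1,\dots,v_m,y'$. Therefore $\mu(T)\mu(S\setminus T)\le8r^4\Delta^*$.

\emph{Step 3: equal weights.} Let $\Delta=\bar u\sum_in_i-\mu(T)/(1-\sigma)$ and $\rho=\max_in_i-\min_in_i$. Let $\pi_0$ order $F$ by decreasing $n_i$. Summation by parts and \eqref{eq:slack} give
\[
\Delta\ge\Delta-\Delta_{\pi_0}\ge\frac{\rho}{4r^2}.
\]
For every $\pi$ the weights $u_i$ sum to $\psi(F)$, so $\Delta_\pi-\Delta\le\psi(F)\rho\le4r^3\Delta$. Thus $\Delta^*\le5r^3\Delta$, and Step~2 gives $\Delta\ge\mu(T)\mu(S\setminus T)/(40r^7)$. Divide by $\bar u\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
We construct $S_F$ and verify the conditions of Lemma~\ref{lem:hall}. Round each $p_i^*$ down to a multiple $p_i^-$ of $1/M$. Obtain $(p_i^+)$ from $(p_i^-)$ by adding $r^2/M$ to entry $i_1$. Both vectors are admissible. Let $S^-\subseteq S^+$ be the corresponding sets, with measures $\sigma^-$ and $\sigma^+$. Then $0\le h/r-\sigma^-\le h/M$.

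Divide $[0,1)$ into $M$ equal cells. The complement of $S^-$ is a product whose $g$th factor is a union of $a_g$ cells, and $\prod_g(a_g/M)\ge1/r$. Expand the integer $M^{m+1}(h/r-\sigma^-)$ in mixed radix:
\begin{equation}\label{eq:radix}
M^{m+1}(h/r-\sigma^-)=\sum_{g=1}^mb_g\prod_{g'>g}a_{g'},\qquad0\le b_g<a_g\quad(g\ge2).
\end{equation}
Here $0\le b_1\le hrM$, so $\sum_gb_g\le r^2M$.

Let $Q_g$ be the cell that starts at $o_{i_g}+p^-_{i_g}$. It is owned by $i_g$. Let $t(x)$ be the largest $t\in[m]$ such that $x_g\in Q_g$ for all $2\le g\le t$. Define
\[
S_F=S^-\cup\Big\{x:\ 0\le x_1-o_{i_1}<p^-_{i_1}+\frac{b_1+\dots+b_{t(x)}}{M^2}\Big\}.
\]
Then $S^-\subseteq S_F\subseteq S^+$. The term $b_g$ contributes $M^{-m-1}b_g\prod_{g'>g}a_{g'}$ to $\mu(S_F\setminus S^-)$, so \eqref{eq:radix} gives condition 1).

For condition 2), let $x\in S_F$, suppose that $j\notin F$ owns $x_{g(j)}$, and change this coordinate. If $x\in S^-$, its membership is witnessed by another coordinate and is unaffected. Otherwise $i_1$ owns $x_1$, so $g(j)\ne1$. Since $x_{g(j)}\notin Q_{g(j)}$, the change cannot decrease $t(x)$, and the point stays in $S_F$.

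For condition 3), note from \eqref{eq:near} that $|h/\sigma^\pm-r|\le2r^2\delta\le\varepsilon/(4r)$. Let $T\subseteq S_F$. If $\mu(T)\le h/(2r)$, then $\mu(S^+\setminus T)\ge1/(2r)$, and Lemma~\ref{lem:expand} for $S^+$ gives the claim.

Otherwise $\mu(T\cap S^-)\ge1/(4r)$. Put $\beta=\mu(S^-\setminus T)\le h/r-\mu(T)$. Lemma~\ref{lem:expand} for $T\cap S^-\subseteq S^-$ gives
\[
\sum_{i\in F}\mu(N_i(T))\ge\frac h{\sigma^-}(\sigma^--\beta)+\frac{\varepsilon\beta}{4r}\ge h-r\beta\ge r\mu(T).\qedhere
\]
\end{proof}

\section{Improving the Upper Bound Using Exterior Powers}\label{sec:ext}
We now drop optimal access. Each node will store elements of an exterior power, and each helper will reduce them modulo one vector determined by $F$. Multilinear algebra was used for single-node MSR codes by Duursma and Wang~\cite{DW}. The next lemma is a form of the Koszul flattening of Landsberg and Ottaviani~\cite{LO}. We include a proof valid in every characteristic.

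\begin{lemma}\label{lem:hankel}
Let $t,t'\ge1$, let $P$ be the space of polynomials in $z$ of degree at most $t+t'-2$, and let $\omega_0,\dots,\omega_{t'-1}\in\bigwedge^{t-1}P$. If $\sum_bz^{a+b}\wedge\omega_b=0$ for all $0\le a<t$, then every $\omega_b$ is zero.
\end{lemma}
\begin{proof}
Embed $\bigwedge^jP$ in $\F_q[z_1,\dots,z_j]$ by $f_1\wedge\dots\wedge f_j\mapsto\det(f_a(z_c))$. By Laplace expansion, the hypothesis reads
\[
\sum_{c=1}^t(-1)^{c-1}z_c^{\,a}\sum_bz_c^{\,b}\,\omega_b(z_1,\dots,\widehat{z_c},\dots,z_t)=0,\qquad0\le a<t .
\]
The Vandermonde matrix $(z_c^a)$ is invertible over $\F_q(z_1,\dots,z_t)$. Hence $\sum_bz_1^b\,\omega_b(z_2,\dots,z_t)=0$. Now compare coefficients of $z_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Let $W=\F_q^{r\nu}$ have basis $e_1,\dots,e_{r\nu}$, and put $t=s\nu$. Node $i$ stores a column $C_i\in(\bigwedge^tW)^\nu$, so $\ell=\nu\binom{r\nu}{s\nu}$. Let $\iota_i$ denote contraction with the $i$th coordinate functional. The parity checks are
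\begin{equation}\label{eq:ext}
\sum_{i=1}^n\big(\alpha_{u,i}C_i+Y_{u,i}\wedge\iota_iC_i\big)=0,\qquad u\in[n-k].
\end{equation}
Here $\alpha_{u,i}\in\F_q$, and $Y_{u,i}$ is a $\nu\times\nu$ matrix with entries in $W$.

For a failure set $F$, let $x_F=\sum_{i\in F}e_i$. Let $\pi:\bigwedge W\to\bigwedge(W/\langle x_F\rangle)$ be the quotient homomorphism, whose kernel is $x_F\wedge\bigwedge W$. Helper $j$ sends $\pi C_j$, which consists of $\nu\binom{r\nu-1}{s\nu}=h\ell/r$ symbols.

For $j\notin F$ we have $\iota_jx_F=0$, so $\iota_j$ preserves $\ker\pi$. After we apply $\pi$ to \eqref{eq:ext}, such a node therefore appears only through $\pi C_j$. We obtain $(n-k)h\ell/r$ equations. Their unknowns are $C_i$ for $i\in F$ and $\pi C_j$ for the other $n-d-h$ non-helpers, so the system is square.

We show that its determinant is a nonzero polynomial in the coefficients by giving one good specialization.
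\begin{itemize}
\item Assign to the $n-d$ non-helpers distinct indices $u(i)\in\{s+1,\dots,n-k\}$. Set $\alpha_{u(i),i}=1$, and set every other $\alpha_{u,i}$ to zero.
\item Set $Y_{u,i}=0$ unless $u\le s$ and $i\in F$. The remaining blocks form an $s\nu\times h\nu$ matrix.
\item Identify $W/\langle x_F\rangle$ with the polynomials of degree at most $r\nu-2$. Let entry $(a,b)$ of that matrix, indexed from zero, be a lift of $z^{a+b}$.
\end{itemize}
Consider a solution of the homogeneous system. The equations with $u>s$ give $\pi C_i=0$ for every non-helper $i$. So $C_i=x_F\wedge\omega_i$ for $i\in F$, with $\omega_i\in(\bigwedge^{t-1}W)^\nu$. Since $\iota_ix_F=1$,
\[
\pi\iota_iC_i=\pi(\omega_i-x_F\wedge\iota_i\omega_i)=\pi\omega_i .
\]
The equations with $u\le s$ are now those of Lemma~\ref{lem:hankel}, applied to the $h\nu$ entries of the columns $\pi\omega_i$. Thus $\pi\omega_i=0$. Each entry of $\omega_i$ is then a multiple of $x_F$, and $C_i=0$.

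Each determinant needed for the MDS property is also a nonzero polynomial. To see this, set all $Y_{u,i}=0$ and make the relevant square submatrix of $(\alpha_{u,i})$ the identity. The product of all these determinants has degree less than $4^nn\ell$. It is nonzero at some point over $\F_q$ once $q\ge4^nn\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Since $n\le2k$ and $n\Gamma\ge\ln r$, parts 1) and 2) follow from Theorems~\ref{thm:lin}--\ref{thm:grid}. Theorem~\ref{thm:ext} gives $\ln\lin=O(sn\ln r/r)$, while $n\Gamma\ge Ln\ln r/r$. If $s=o(\ln h)$, then $s/L\to0$, which proves part 3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Here $r=n-k=\Theta(n)$ and $h\sim r$. The upper bounds follow from Theorems~\ref{thm:grid} and~\ref{thm:ext}, because $n\Gamma=O(\ln^2n)$ and $\nu=O(1)$.

For the lower bounds it suffices to find a test system with $\kappa_0\le r^{-1/4}$, $m=\Theta(n)$, and $g/m$ bounded away from $1$. Lemma~\ref{lem:key} then applies with $N=\Omega(\ln n)$ and gives $3\ell^2\ge r^{N/8}$. The rate assumption says that $k/h$ tends to a limit greater than $2$. So for optimal-access codes, Lemma~\ref{lem:etaacc} supplies such a system.

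For a general code with $s\ge\ln^2n$, there is nothing to prove if $\ell\ge2^s$. Otherwise $\ell<(r/h)^h$, and Lemma~\ref{lem:overlap} with $X=V^*$ shows that $O(G)=0$ whenever $|G|=2h$. Take $\cN=[k-1]$, $g=2h$, $\tau=0$, $U=V$ and $\cF_G=\{F:F\subseteq G\}$. Then $\eta=0$ and $\kappa_0=s/r\le r^{-1/4}$ for large $n$.
\end{proof}

\section{Conclusion}\label{sec:end}
For $k\ge\max\{n/2,Cr\}$, our bounds compare as follows:
\[
\frac{\ln\acc}n=\Theta(\Gamma),\qquad
\Omega\Big(\min\Big\{\Gamma,\frac sr\Big\}\Big)\le\frac{\ln\lin}n\le O\Big(\min\Big\{\Gamma,\frac{s\ln r}r\Big\}\Big).
\]
Optimal access therefore costs only a constant factor in the exponent when $d-k\ge\ln^2h$, and an unbounded factor when $d-k=o(\ln h)$.

We have not determined the order of $\ln\lin$ for $d-k<\ln^2h$, where the two bounds can differ by a factor of order $\ln r$. Our constants are not optimized. Both constructions use generic coefficients in large fields, and explicit versions over small fields remain to be found.

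\end{document}
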